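\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\hfill$\Box$\medskip}

\begin{document}

\title{Breaking Matrix Symmetry with Any Ordering:\\
Tight Bounds for Almost All Linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Symmetry can be broken by fixing an ordering on assignments and posting,
for some of the symmetries, the constraint that an assignment is no larger
than its image. We determine how much the choice of ordering can help with
the row and column symmetry of an $n$ by $n$ 0/1 matrix, when the ordering
is fixed before the matrix is linearized into a vector. We prove that, for
every total ordering and almost every linearization, any $(n!)^s$ such
constraints reduce the number of assignments by a factor of at most
$(n!)^{4/(4-s)+o(1)}$, where $0\le s\le2$. For these linearizations,
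breaking all symmetry takes $(n!)^{2-o(1)}$ of the $(n!)^2$ constraints,
and polynomially many constraints leave at least $(n!)^{1-o(1)}$
assignments per symmetry class on average. The bounds need no complexity
assumption. We also construct one ordering, with polynomial time ranking
and unranking, which attains the exponent $4/(4-s)$ for every fixed $s>0$
and almost every linearization.
\end{abstract}

\section{Introduction}

Many constraint models contain a matrix of decision variables whose rows
and columns can be permuted freely \cite{flener}. For example, renaming the
points or the blocks of a design gives another design. The Lex-Leader method
\cite{crawford} deals with this by linearizing the matrix into a vector $x$
and posting $x\le_{\rm lex}gx$ for each symmetry $g$. An $n$ by $n$ matrix
has $(n!)^2$ symmetries, so in practice only a few of these constraints are
posted. One may hope that a few constraints go much further under some other
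ordering.

Narodytska and Walsh \cite{nw} studied the effect of changing the ordering.
They call an ordering \emph{simple} if one can convert between an assignment
and its position in polynomial time. They prove that each simple ordering
has a symmetry group for which recognizing the smallest member of a class is
NP-hard. This group is obtained by conjugating the row and column group with
a bijection on complete assignments, and need not act on variables or
values. For row and column symmetry itself, they prove hardness for the Gray
code ordering and for Snake-Lex \cite{snake}, and conjecture intractability
for other simple orderings.

We prove an unconditional counterpart of these results, in which the cost is
the number of ordering constraints. It holds for all total orderings, simple
or not. The conjugating bijection is now just a permutation of the
variables. Hence the group is ordinary row and column symmetry, and only the
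linearization changes. For every ordering and almost every linearization of
an $n$ by $n$ 0/1 matrix, we show that $(n!)^s$ constraints reduce the
number of assignments by a factor of at most
\[
(n!)^{4/(4-s)+o(1)} \qquad (0\le s\le 2).
\]
The constraints may be chosen with full knowledge of the ordering and the
linearization. At one extreme, complete symmetry breaking needs
$(n!)^{2-o(1)}$ constraints. At the other, $(n!)^{o(1)}$ constraints gain at
most a factor $(n!)^{1+o(1)}$. The lexicographical ordering reaches this
exponent while ignoring column symmetry altogether. We then give a simple
ordering that attains the whole curve, so the exponent cannot be improved
for any $s$.

Earlier lower bounds concern particular orderings or are conditional. Luks
and Roy \cite{luksroy} construct groups whose natural Lex-Leader formula
stays exponentially large after pruning, however the variables are ordered.
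Katsirelos, Narodytska and Walsh \cite{knw} show that {\sc DoubleLex} can
leave $n!$ members of one class of $2n$ by $2n$ matrices. Anders, Brenner
and Rattan \cite{abr} allow arbitrary constraints, and show that generating
complete ones for row and column symmetry in polynomial time would put graph
isomorphism in coNP. On the positive side, small fractions of the Lex-Leader
constraints are complete for small graphs \cite{ic,cj}, and the trade-off
between size and pruning has been explored experimentally \cite{cjs}.

Our bounds say nothing about any one prescribed linearization, such as the
row-wise one. Some exceptions are unavoidable, since an ordering can be
tailored to a given linearization (Proposition~\ref{p:tailor}). The bounds
also do not decide the conjecture of \cite{nw} as a statement about
NP-hardness.

\section{Background}

Let $N=n^2$ and $L=\ln n!$, so that $n\ln n-n\le L\le n\ln n$. An
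\emph{assignment} is a vector in $\{0,1\}^N$. When we speak of signs, we
write 0 as $-1$. The \emph{density} of a set of vectors of length $m$ is its
size divided by $2^m$. In asymptotic statements, the hidden constants and
the threshold for ``large $n$'' depend only on the numerical parameters
declared fixed. In particular, they never depend on the ordering.

The group $G=S_n\times S_n$ permutes the \emph{cells} $[n]\times[n]$. A
\emph{line} is a row or a column. A \emph{rectangle} is the product of a set
of rows and a set of columns. There are at most $4^n$ rectangles, and the
cells fixed by any $g\in G$ form one. Let $|g|$ be the number of lines that
$g$ moves, and $\mu(g)$ the fraction of cells that it moves. If $g$ moves
$an$ rows and $bn$ columns then $\mu(g)=a+b-ab$. Hence
\begin{equation}\label{e:moved}
\mu(g)\ge t-t^2/4 \qquad\mbox{when } |g|=tn .
\end{equation}
By choosing the moved lines and then their images, we get, for $0\le t\le2$,
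\begin{equation}\label{e:ball}
|\{g : |g|\le tn\}|\le 4^n n^{tn}=e^{tL+O(n)} .
\end{equation}

We use four standard inequalities.
\begin{description}
\item[Hoeffding \cite{hoeffding}.] Consider $m$ values in an interval of
length $b$, drawn independently or without replacement from a finite list.
Their sum deviates from its mean by $d$ or more with probability at most
$2\exp(-2d^2/(mb^2))$.

\item[Hypercontractivity \cite{odonnell}.] Let $(y_i,z_i)$, $i\in[m]$, be
independent pairs of uniform signs with $\E y_iz_i=\rho$. Any real function
$f$ with Fourier coefficients $\hat f(W)$ satisfies
$\sum_W\rho^{|W|}\hat f(W)^2=\E f(y)f(z)\le\|f\|_{1+|\rho|}^2$.

\item[Types \cite{cover}.] Let $\nu$ be a positive distribution on a finite
set $\Gamma$, and $\Lambda$ the empirical distribution of some sequence in
$\Gamma^m$. Then $m$ independent draws from $\nu$ have empirical
distribution $\Lambda$ with probability at least
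$(m+1)^{-|\Gamma|}e^{-m\,{\rm KL}(\Lambda\|\nu)}$. Moreover,
${\rm KL}(\Lambda\|\nu)\le\sum_z(\Lambda(z)-\nu(z))^2/\nu(z)$.

\item[Talagrand \cite{talagrand}.] Let
$\mathcal A,\mathcal B\subseteq\{0,1\}^N$. Suppose each $x\in\mathcal A$ has
a set of at most $K$ coordinates on which it differs from every
$y\in\mathcal B$ in at least $d$ places. Then the product of the two
densities is at most $\exp(-d^2/(4K))$. This is a special case of the convex
distance inequality.
\end{description}

\section{Using Orderings and Linearizations}

As in the experiments of \cite{nw}, we separate two choices. An
\emph{ordering} $\preceq$ is a total order on $\{0,1\}^N$. A
\emph{linearization} is a bijection $\pi$ from the cells to the variables
$[N]$. Each $g\in G$ then gives the variable symmetry $\pi g\pi^{-1}$, and
we write $gx$ for the image of an assignment $x$. Thus $gx$ has in cell $gz$
the value that $x$ has in cell $z$. A property holds for \emph{almost every}
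linearization iff it fails for at most a fraction $2^{-n}$ of them.

A set $S\subseteq G$ defines the \emph{ordering constraints}
\[
x\preceq gx \qquad (g\in S).
\]
The assignments satisfying them are the \emph{survivors} of $S$. The
\emph{pruning factor} of $S$ is $2^N$ divided by the number of survivors.
The smallest member of each symmetry class always survives, and $S$ is
\emph{complete} iff no other assignment does. These notions refer to all
assignments, and not to the solutions of a particular problem.

A symmetry with $|g|=\ell$ moves at least $n\ell/2$ cells, and so fixes at
most a fraction $2^{-n\ell/4}$ of the assignments. There are at most
$(2n^2)^\ell$ such symmetries. By Burnside's lemma, there are
$(1+o(1))2^N/(n!)^2$ classes. A complete set therefore has pruning factor
$(1-o(1))(n!)^2$.

Two easy observations give a scale for our bounds. First, there is no useful
lower bound if an arbitrary ordering may be chosen after the linearization.

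\begin{proposition}\label{p:tailor}
For each linearization there is an ordering, not necessarily simple, under
which the $2n-2$ swaps of adjacent rows or columns are complete.
\end{proposition}
\myproof
Pick a representative of each class. Order assignments by the number of
swaps needed to reach their representative, breaking ties arbitrarily. Some
swap makes any assignment other than a representative smaller.
\myqed

Second, a factor of about $n!$ is available under any linearization.

\begin{proposition}\label{p:lex}
For the lexicographical ordering and any linearization, some set of
$e^{O(n)}$ row permutations has pruning factor at least $(n!)^{1-o(1)}$.
\end{proposition}
\myproof
Divide the rows into $K=\lceil\ln n\rceil$ blocks of sizes
$n_b\le\lceil n/K\rceil$. Take the $e^{O(n)}$ permutations that move rows
within a single block. The constraints for block $b$ depend only on its
variables, and leave one arrangement of each multiset of $n_b$ rows. Hence
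the number of survivors is at most
$\prod_b(2^n+n)^{n_b}/n_b!\le(1+o(1))2^NK^n/n!$.
\myqed

\section{Limits of Symmetry Breaking}

We can reach a survivor from any assignment by repeatedly applying a member
of $S$ that makes the current assignment smaller. We will start this descent
in a set $I$ of very small assignments, which it cannot leave. The proof has
two steps. We first show that, after discarding at most half of $I$, a
symmetry moving a constant fraction $\mu$ of the cells keeps at most about a
fraction $p^\mu$ of $I$ inside $I$. Here $p$ is the density of $I$. We then
deduce that many descents stop close to where they began, so that there are
many survivors. The second step is in the spirit of overlap gap arguments
for random optimization problems \cite{gamarnik}.

\subsection{Fixed Variables}

For $I\subseteq\{0,1\}^N$ and $F\subseteq[N]$, let $p_F(x)$ be the fraction
of the assignments agreeing with $x$ on $F$ that lie in $I$. The next lemma
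rests on a form of hypercontractivity for the erasure channel, a subject
studied by Nair and Wang \cite{nairwang}. We prove the form that we need.

\begin{lemma}\label{l:section}
Let $I$ have density $p>0$ and let $0<\gamma\le1$. Choose $x\in I$ and a set
$F$ of size $(1-\mu)N$ uniformly and independently. Then
\[
\Pr[\,p_F(x)>p^{\mu-\gamma}\,]\le(N+1)\,p^{\gamma^2/8}.
\]
\end{lemma}
\myproof
Put $\theta=\gamma/4$, $q=1+\theta$, $t=1+\theta\mu/q^2$ and $r=t/q$. Then
$0<r\le1\le t\le2$, and
\[
\mu r(1-r)=(1-\mu/q^2)\,t(t-1)\ge(1-\mu)\,t(t-1).
\]
For $|u|\le1$ and $a>0$, let
\[
\psi(a)=\frac{(1+u)^a+(1-u)^a}{2}
=1+a(a-1)\sum_{j\ge1}\frac{u^{2j}}{(2j)!}\prod_{i=2}^{2j-1}(i-a).
\]
Since $0\le i-t\le i-r$ for $i\ge2$, comparing terms gives
\begin{equation}\label{e:twopoint}
\psi(r)\le1 \qquad\mbox{and}\qquad (1-\mu)\psi(t)+\mu\psi(r)\le1 .
\end{equation}

For now, put each coordinate in $F$ independently with probability $1-\mu$.
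Let $\Phi(I)=\E\,p_F(y)^q$, where $y$ is uniform on the whole cube. We show
that $\Phi(I)\le p^t$ by induction on the number of coordinates. This is
clear if there are none, or if $I$ is empty. Otherwise, split $I$ on the
last coordinate into two sets with densities $p(1+u)$ and $p(1-u)$. Given
that this coordinate is in $F$, the induction hypothesis bounds the
expectation by $p^t\psi(t)$. Given that it is not, $p_F$ is the average of
the corresponding functions for the two sets. Minkowski's inequality and the
induction hypothesis then bound the expectation by
$p^t\psi(r)^q\le p^t\psi(r)$. Now (\ref{e:twopoint}) completes the
induction.

For $x$ uniform in $I$, we have $\Phi(I)=p\,\E\,p_F(x)^\theta$. Hence
$\E\,p_F(x)^\theta\le p^{\theta\mu/q^2}\le p^{\theta(\mu-2\theta)}$. By
Markov's inequality, $p_F(x)>p^{\mu-\gamma}$ with probability at most
$p^{\theta(\gamma-2\theta)}=p^{\gamma^2/8}$. Finally, condition on
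$|F|=(1-\mu)N$. This is the most likely size, so it has probability at least
$1/(N+1)$.
\myqed

\subsection{Moved Variables}

We next consider the variables that a symmetry moves. Since $S$ is chosen
after the linearization, we need a bound that holds for all $(n!)^2$
symmetries at once. A bound in expectation is not enough, so we use a high
moment.

\begin{lemma}\label{l:mix}
Fix $0<c,\gamma\le1$. Let $n$ be large and $cN\le m\le N$. Let
$J\subseteq\{-1,1\}^m$ have density $\alpha$, with
$|\sum_iy_i|\le4n^{3/2}$ for all $y\in J$. Choose $\tau$ uniformly from a
conjugacy class of permutations of $[m]$ without fixed points. With
probability at least $1-e^{-10L}$, the set $\{y\in J:\tau y\in J\}$ has
density at most
\[
\omega=\alpha^2e^{\gamma L}+e^{-10L}.
\]
\end{lemma}
\myproof
We may assume that $\alpha>e^{-10L}$. For each of the $m+1$ possible values
of $\rho$, let
\[
V=\Big\{y\in J:\ \tau y\in J,\ \sum_i y_i(\tau y)_i=\rho m\Big\}.
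\]
Fix $\rho$, and call $\tau$ \emph{heavy} iff $V$ has density at least
$\omega/(m+1)$. This density is then at least $e^{-\Delta}$, where
$\Delta=11L$. By a union bound over $\rho$, it suffices to show that $\tau$
is heavy with probability at most $e^{-11L}$. We may assume that a heavy
$\tau$ exists.

(Correlations) Fix a heavy $\tau$. Split $[m]$ into two parts, the first
containing exactly one point from each cycle. Neither part contains a whole
cycle. Let $C$ be either part, and let $\phi_i(y)$ be one of $y_i$,
$(\tau y)_i$ and $y_i(\tau y)_i$, with the same choice for all $i$. For $y$
uniform on the cube, the values $\phi_i(y)$, $i\in C$, are independent
uniform signs. In the third case, this is because the pairs of coordinates
being multiplied form a forest. Hoeffding's inequality on the two parts
gives $e^{-\Delta}\le4e^{-\rho^2m/8}$. Thus
\begin{equation}\label{e:rho}
\rho^2=O((\ln n)/n).
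\end{equation}

Now take $y$ uniform in $V$. Relative to the uniform distribution, the
vector $(\phi_i(y))_{i\in C}$ has a density function $f\le e^\Delta$ of mean
1. Hence $\E f^{1+1/\Delta}\le e$. Hypercontractivity with correlation
$1/\Delta$ gives the usual level two inequality
$\sum_{|W|=2}\hat f(W)^2\le e^2\Delta^2$. That is,
\begin{equation}\label{e:level}
\sum_{i,i'\in C}\big(\E\,\phi_i(y)\phi_{i'}(y)\big)^2
\le m+2e^2\Delta^2=O(L^2).
\end{equation}

(Independent copies) Let $k=\lceil12/\gamma\rceil$. Draw $y^1,\ldots,y^k$
independently and uniformly from $V$. Form the $2k$ by $m$ array with the
$k$ pairs of rows $y^j,\tau y^j$, and let $\Lambda$ be the empirical
distribution of its columns. Let $\nu$ be the distribution of $k$
independent pairs of uniform signs, each with correlation $\rho$. For a set
$W$ of rows, write $\Lambda[W]$ and $\nu[W]$ for the mean product of the
entries in $W$. Call $\Lambda$ \emph{close} iff
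$|\Lambda[W]-\nu[W]|\le4/(c\sqrt n)$ for all $W$. We claim that $\Lambda$ is
close with probability at least $1/2$.

If $W$ is empty or is one of the $k$ pairs, then $\Lambda[W]=\nu[W]$. If $W$
is a single row, then $\nu[W]=0$, and $|\Lambda[W]|\le4/(c\sqrt n)$ by the
assumption on $J$. Otherwise $W$ meets at least two pairs, and
$|\nu[W]|\le\rho^2$. In this case, each part $C$ contributes to
$m\Lambda[W]$ a sum $\sum_{i\in C}\prod_j\phi^j_i(y^j)$. Here $j$ ranges
over the pairs that $W$ meets, and each $\phi^j$ is one of the three choices
above. The second moment of this sum is
\[
\sum_{i,i'\in C}\ \prod_j\E\,\phi^j_i(y)\phi^j_{i'}(y)=O(L^2).
\]
To see this, bound all but two factors by 1 in absolute value, and use
Cauchy--Schwarz and (\ref{e:level}). Hence
$\E\,\Lambda[W]^2=O((\ln n)^2/n^2)$, and $|\Lambda[W]|\le1/\sqrt n$ with
probability $1-o(1)$. The claim follows from (\ref{e:rho}) and a union bound
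over the $4^k$ sets $W$.

(Comparison) Let $\mathcal E$ be the set of arrays that have all their rows
in $J$ and whose $\Lambda$ is close. We generate an array in two ways. In
the first, $\tau$ is random, the $y^j$ are independent and uniform on the
whole cube, and the rows are $y^j,\tau y^j$. By the claim,
\[
{\Pr}_1[\mathcal E]\ge
\frac12\Big(\frac{\omega}{m+1}\Big)^k\Pr[\tau\mbox{ is heavy}].
\]
In the second, the columns are drawn independently from $\nu$.
Hypercontractivity, (\ref{e:rho}) and $\alpha>e^{-10L}$ give
\[
{\Pr}_2[\mathcal E]\le\alpha^{2k/(1+|\rho|)}\le\alpha^{2k}e^{o(L)}.
\]

Both distributions are invariant under permuting columns, the first because
$\tau$ is uniform in a conjugacy class. So both are uniform once $\Lambda$
is given. By (\ref{e:rho}), every atom of $\nu$ is at least $8^{-k}$.
Parseval's identity then shows that a close $\Lambda$ has
${\rm KL}(\Lambda\|\nu)=O(1/n)$. By the bound on types, every close
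$\Lambda$ that can occur has ${\Pr}_2[\Lambda]\ge e^{-O(n)}$. As
${\Pr}_1[\Lambda]\le1$, it follows that
${\Pr}_1[\mathcal E]\le e^{O(n)}{\Pr}_2[\mathcal E]$. Since
$\omega\ge\alpha^2e^{\gamma L}$, we obtain
$\Pr[\tau\mbox{ is heavy}]\le e^{-k\gamma L+o(L)}\le e^{-11L}$.
\myqed

\subsection{Counting Survivors}

Together, the two lemmas control every symmetry that moves a constant
fraction of the cells.

\begin{lemma}\label{l:escape}
Fix $0<c,\gamma\le1$ and let $n$ be large. Let $I$ be a set of assignments,
each with $\lfloor N/2\rfloor$ ones, whose density $p$ satisfies
$e^{-3L}\le p\le e^{-L}$. For almost every linearization, there is a set
$I'\subseteq I$ with $|I'|\ge|I|/2$ such that each $g\in G$ with
$\mu(g)\ge c$ maps at most $p^{\mu(g)}e^{5\gamma L}|I|$ members of $I'$ into
$I$.
\end{lemma}
\myproof
Consider $g$ with $\mu=\mu(g)\ge c$. Let $F$ be the set of variables it
fixes, and $\tau$ its action on the other $m=\mu N$ variables. For $x\in I$,
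take the members of $I$ that agree with $x$ on $F$, and let $J$ be the set
of their restrictions to the other variables. This set has density $p_F(x)$,
and all its members have the same number of ones. We discard $x$ if one of
the following holds for some such $g$:
\begin{enumerate}
\item[(a)] $p_F(x)>p^{\mu-\gamma}$;
\item[(b)] the sum of the signs of $x$ outside $F$ exceeds $4n^{3/2}$ in
absolute value;
\item[(c)] (b) does not hold, but the density bound of Lemma~\ref{l:mix}
fails for $J$ and $\tau$.
\end{enumerate}
Let $I'$ be what remains.

Choose $x\in I$ and the linearization uniformly and independently. Events
(a) and (b) depend on $g$ only through its rectangle of fixed cells, and $F$
is a uniform set of the same size. For each rectangle, (a) has probability
at most $(N+1)e^{-\gamma^2L/8}$ by Lemma~\ref{l:section}. The sum in (b) has
mean at most 1 in absolute value, so (b) has probability at most $2e^{-4n}$
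by Hoeffding's inequality. Given $x$ and $F$, the set $J$ is determined,
while $\tau$ is uniform in its conjugacy class. So (c) has probability at
most $e^{-10L}$ for each $g$. The expected fraction discarded is thus at
most
\[
4^n\big((N+1)e^{-\gamma^2L/8}+2e^{-4n}\big)+e^{2L}e^{-10L}\le2^{-n-1}.
\]
By Markov's inequality, $|I'|\ge|I|/2$ for almost every linearization.

Now fix $g$, and group the members of $I'$ by their values on $F$. There are
at most $2^{N-m}$ groups. The corresponding sets $J$ have densities
$\alpha\le p^{\mu-\gamma}$, and their sizes $2^m\alpha$ sum to at most
$|I|$. Hence the number of $x\in I'$ with $gx\in I$ is at most
\[
\sum_{\rm groups}2^m(\alpha^2e^{\gamma L}+e^{-10L})
\le p^{\mu-\gamma}e^{\gamma L}|I|+2^Ne^{-10L}
\le p^\mu e^{5\gamma L}|I|.
\]
The last step uses $p\ge e^{-3L}$.
\myqed

We can now prove the lower bound.

\begin{theorem}\label{t:lower}
Fix $0\le s\le2$ and $\epsilon>0$, and let $n$ be large. For every ordering
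on $\{0,1\}^N$, almost every linearization has the following property. Every
$S\subseteq G$ with $|S|\le(n!)^s$ has pruning factor at most
$(n!)^{4/(4-s)+\epsilon}$.
\end{theorem}
\myproof
We may assume that $\epsilon\le1$, and it suffices to prove the bound with
$2\epsilon$ in place of $\epsilon$. Put
\[
\beta=\frac4{4-s}+\epsilon,\qquad \eta=\frac\epsilon3,\qquad
c=\frac\eta2,\qquad \gamma=\frac{\eta\epsilon}{40}.
\]
Note that $1<\beta\le3$. Among the assignments with $\lfloor N/2\rfloor$
ones, let $I$ consist of the $\lceil2^Ne^{-\beta L}\rceil$ smallest. Its
density $p$ lies between $e^{-\beta L}$ and $2e^{-\beta L}$. This set does
not depend on the linearization. Take any linearization for which
Lemma~\ref{l:escape} supplies $I'$, and any $S$ with $|S|\le e^{sL}$. Define
\[
B=\{h\in G:|h|\le\eta n\},\qquad T=\{gh:g\in S,\ h\in B\}\setminus B .
\]

Consider the members of $T$ that move exactly $tn$ lines, where
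$\eta<t\le2$. Let $u=\min(t,s+\eta)$, so that $u\ge\eta$. By (\ref{e:ball})
and $|T|\le|S||B|$, there are at most $e^{uL+O(n)}$ of them. The function
$t-t^2/4$ increases on $[0,2]$. By (\ref{e:moved}), each of them therefore
moves a fraction $\mu\ge u-u^2/4\ge c$ of the cells, and
\[
\beta\mu\ge\beta u\Big(1-\frac{s+\eta}4\Big)
\ge u\Big(1+\frac\epsilon2-\frac{3\eta}4\Big)
= u\Big(1+\frac\epsilon4\Big).
\]
By Lemma~\ref{l:escape}, together they map at most
\[
e^{-u\epsilon L/4+5\gamma L+O(n)}|I|\le e^{-\eta\epsilon L/8+O(n)}|I|
\]
members of $I'$ into $I$. There are at most $2n$ values of $t$. Hence at
least $|I|/3$ assignments $x\in I'$ are not mapped into $I$ by any member of
$T$.

Start at such an $x$. While the current assignment is not a survivor, apply
a member of $S$ that makes it smaller. Symmetries preserve the number of
ones, so this descent stays in $I$. We claim that the product of the
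symmetries applied so far is always in $B$. Initially it is the identity. If
it is $h\in B$ and the next step applies $g\in S$, then $ghx\in I$. Thus
$gh\notin T$, and so $gh\in B$.

The descent therefore ends at a survivor $hx$ with $h\in B$. Each survivor
arises in this way from at most $|B|$ assignments $x$. So the number of
survivors is at least
\[
\frac{|I|}{3|B|}\ge2^Ne^{-(\beta+\eta)L-O(n)}\ge2^Ne^{-(\beta+\epsilon)L},
\]
as required.
\myqed

\begin{corollary}\label{c:ends}
Fix $0<\epsilon\le1$ and let $n$ be large. For every ordering and almost
every linearization:
\begin{enumerate}
\item[(a)] every complete set has more than $(n!)^{2-\epsilon}$ symmetries;
\item[(b)] every set of at most $(n!)^\epsilon$ symmetries leaves on average
at least $(n!)^{1-\epsilon}$ survivors per symmetry class.
\end{enumerate}
\end{corollary}
\myproof
Recall that there are $(1+o(1))2^N/(n!)^2$ classes. For (a), apply
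Theorem~\ref{t:lower} with $s=2-\epsilon$, for which $4/(4-s)<2$, and a
small enough error. For (b), apply it with $s=\epsilon$ and error
$\epsilon/3$, noting that $4/(4-\epsilon)\le1+\epsilon/3$.
\myqed

In particular, every ordering has a group of \emph{variable} symmetries,
conjugate to the row and column group, which needs $|G|^{1-o(1)}$ ordering
constraints. A portfolio of orderings does not avoid this. By a union bound,
the conclusions hold simultaneously for any $2^{n/2}$ orderings, outside a
fraction $2^{-n/2}$ of the linearizations.

\section{An Optimal Ordering}

We next show that Theorem~\ref{t:lower} is tight, even among simple
orderings. The lexicographical ordering prefers assignments whose first 1
comes late. We make this preference tolerate a few ones. Let $\ell$ be the
number of binary digits of $n$, and let $w=n\lceil\ell^{0.9}\rceil$. Let
${\rm pos}(x)$ be the position of the $w$th 1 in $x$, or $N+1$ if there is
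none. The \emph{Tolerant-Lex} ordering sorts assignments by decreasing
${\rm pos}(x)$, and breaks ties lexicographically. Taking $w=1$ instead
would give the lexicographical ordering.

Tolerant-Lex is simple. The number of assignments with a given prefix and a
given value of ${\rm pos}$ is a binomial coefficient times a power of two,
or a sum of binomial coefficients. These counts let us rank and unrank one
bit at a time.

We will post constraints for the symmetries that move at most about $an$
rows and $an$ columns. Fix $0<a<1$ and $\beta>0$ with $\beta(1-a/2)<1$. Put
$r=\lceil an\rceil$ and $D=\lfloor\beta L/\ln2\rfloor$. Let $P$ be the set
of cells that the linearization maps to the first $D$ variables. Given a set
$A$ of $r$ rows, call these rows and the first $r$ columns the \emph{chosen}
lines. Let $H_A$ be the subgroup of $G$ that fixes all other lines, and let
$Q_A$ be the set of cells of $P$ in the chosen lines.

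The next lemma says that $H_A$ can nearly always clear $Q_A$ of all but a
few ones. A second moment bound gives this only with small probability, and
we amplify it by concentration, as Frieze did for independent sets
\cite{frieze}. To make the failure probability small enough, we use many
nearly disjoint solutions. This idea is due to Subag \cite{subag}, and was
applied to large deviations in spin glasses by Huang and Sellke \cite{hs}.

\begin{lemma}\label{l:clear}
Let $\mathcal B_A$ be the set of assignments that have at least $aw$ ones in
$hQ_A$ for every $h\in H_A$. For large $n$ and almost every linearization,
every set $\mathcal B_A$ has density at most $e^{-3L}$.
\end{lemma}
\myproof
(Linearization) Under a random linearization, $P$ is a uniform set of $D$
cells. We need two properties:
\begin{enumerate}
\item[(a)] $|P\cap R|\le D|R|/N+2\sqrt{nD}$ for every rectangle $R$;
\item[(b)] for every $g\in G$, fewer than $9n$ cells $z\in P$ have $gz\ne z$
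and $gz\in P$.
\end{enumerate}
By Hoeffding's inequality, (a) fails with probability at most
$2\cdot4^ne^{-8n}$. If (b) fails for $g$, we can greedily pick $3n$ disjoint
pairs $\{z,gz\}$ inside $P$, since picking $z$ rules out only $z$, $gz$ and
$g^{-1}z$. This has probability at most
\[
\binom N{3n}\Big(\frac DN\Big)^{6n}
\le\Big(\frac{eD^2}{3nN}\Big)^{3n}=e^{-3L+o(L)}.
\]
As $|G|=e^{2L}$, almost every linearization has both properties. Fix such a
linearization and a set $A$. Write $H=H_A$, $Q=Q_A$ and $\xi=n\sqrt{\ln n}$.

(Overlaps) Suppose $h\in H$ fixes exactly $i$ chosen rows and $j$ chosen
columns. Its fixed cells in the chosen lines form two disjoint rectangles of
total size
\[
(n-r)(i+j)+ij\le(n-r/2)(i+j).
\]
By (a) and (b), $|Q\cap hQ|\le D(1-a/2)(i+j)/n+O(\xi)$. Fix $\theta>0$ with
$(1+\theta)\beta(1-a/2)\le1$. As $L\le n\ln n$, we get
$2^{(1+\theta)|Q\cap hQ|}\le n^{i+j}e^{O(\xi)}$. A uniform $h\in H$ has
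these values of $i$ and $j$ with probability at most $1/(i!\,j!)$. Since
$\sum_{i,j}n^{i+j}/(i!\,j!)\le e^{2n}$,
\begin{equation}\label{e:overlap}
\E_h\,2^{(1+\theta)|Q\cap hQ|}\le e^{O(\xi)}.
\end{equation}

(Second moment) Let $k=\lceil(\ln n)^{0.3}\rceil$. Say that $h$ \emph{fits}
$x$ iff $x$ is zero on $hQ$, and that $h$ and $h'$ \emph{clash} iff
$|hQ\cap h'Q|>aw/k$. For independent uniform $h,h'\in H$, define
\begin{align*}
Z(x)&=2^{|Q|}\Pr[h\mbox{ fits }x],\\
Z'(x)&=2^{2|Q|}\Pr[h\mbox{ and }h'\mbox{ fit }x\mbox{ and clash}].
\end{align*}
For uniform $x$, we have $\E Z=1$. By (\ref{e:overlap}),
\[
\E Z^2=\E_h2^{|Q\cap hQ|}\le e^{O(\xi)},\qquad
\E Z'\le2^{-\theta aw/k}e^{O(\xi)}.
\]
The Paley--Zygmund inequality gives
$\Pr[Z\ge1/2]\ge1/(4\E Z^2)\ge e^{-O(\xi)}$. Now
$w/k=\Theta(n(\ln n)^{0.6})$ grows faster than $\xi$. By Markov's
inequality, $\Pr[Z'\ge1/(4k^2)]$ is therefore negligible in comparison. So
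the set $\mathcal A$ of assignments with $Z\ge1/2$ and $Z'<1/(4k^2)$ has
density at least $e^{-O(\xi)}$.

(Amplification) Let $x\in\mathcal A$. Draw $h_1,\ldots,h_k$ independently
and uniformly from the members of $H$ that fit $x$. Any two clash with
probability $Z'(x)/Z(x)^2<1/k^2$, so some choice has no clash. For this
choice, $U=\bigcup_i h_iQ$ has at most $kD$ cells, and $x$ is zero on $U$.
By inclusion--exclusion, every $y\in\mathcal B_A$ has at least
\[
kaw-\binom k2\frac{aw}k\ge\frac{kaw}2
\]
ones in $U$. Talagrand's inequality now bounds the density of $\mathcal B_A$
by
\[
\exp\Big(-\frac{ka^2w^2}{16D}+O(\xi)\Big)
=\exp\big(-\Omega(n(\ln n)^{1.1})\big),
\]
which is at most $e^{-3L}$ for large $n$.
\myqed

\begin{theorem}\label{t:upper}
Fix $0<s\le2$ and $\epsilon>0$, and let $n$ be large. There is a set
$S\subseteq G$ with $|S|\le(n!)^s$ whose pruning factor, under the
Tolerant-Lex ordering and almost every linearization, is at least
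$(n!)^{4/(4-s)-\epsilon}$.
\end{theorem}
\myproof
We may assume that $\epsilon\le1$. Let $\beta=4/(4-s)-\epsilon/2$, and
choose $0<a<s/2$ with $\beta(1-a/2)<1$. Let $S$ contain all symmetries that
move at most $r$ rows and at most $r$ columns. Then $S$ contains every
$H_A$, and $|S|\le e^{2aL+O(n)}\le(n!)^s$ by (\ref{e:ball}). Take a
linearization satisfying Lemma~\ref{l:clear}.

Let $x$ be a survivor that lies in no $\mathcal B_A$. We show by
contradiction that ${\rm pos}(x)>D$. Suppose that $t={\rm pos}(x)\le D$. By
averaging, some set $A$ of $r$ rows contains at least $aw$ of the first $w$
ones of $x$. These ones lie in $Q_A$. As $x\notin\mathcal B_A$, there is an
$h\in H_A$ such that $h^{-1}x$ has fewer than $aw$ ones in $Q_A$. This
assignment agrees with $x$ on $P\setminus Q_A$. It therefore has fewer than
$w$ ones among the first $t$ variables, and so $h^{-1}x\prec x$. Since
$h^{-1}\in S$, this contradicts $x$ being a survivor.

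Hence every survivor lies in one of at most $2^n$ sets $\mathcal B_A$, or
has fewer than $w$ ones among the first $D$ variables. As $w=o(D)$ and
$\beta<2$, the survivors have density at most
\[
2^ne^{-3L}+2^{-D}(eD/w)^w=e^{-\beta L+o(L)}.
\]
This gives the stated pruning factor.
\myqed

\section{Conclusions}

We have found the best possible trade-off between the number of ordering
constraints and the pruning they achieve, for row and column symmetry in
square 0/1 matrices and almost all linearizations. No ordering lets
$(n!)^s$ constraints prune by more than $(n!)^{4/(4-s)+o(1)}$. The
Tolerant-Lex ordering attains this exponent for every $0<s\le2$, and the
lexicographical ordering attains the limiting exponent 1 with $e^{O(n)}$
constraints. Any ordering that does better must rely on an exceptional match
with the linearization. We have not determined whether the lexicographical
or Gray code orderings attain the bound for $0<s<2$. Our upper bound uses
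the tolerance of a few early ones, which these two orderings lack.

\end{document}
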